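# A Sharp Condition Number Threshold for the Dai-Yuan Conjugate Gradient Method with Approximate Wolfe Steps

Claude

*Autonomous unpublished manuscript*

We consider conjugate gradient methods with $0\le\beta_k\le\beta_k^{\rm DY}$ whose steplengths need only satisfy the approximate Wolfe conditions with parameter $\delta$. On strongly convex functions with Lipschitz gradient, they converge if the condition number is below $(1-2\delta)^{-2}$. For the Dai-Yuan method in four or more variables this threshold is sharp: above it, there are a function and admissible steplengths for which the values decrease strictly while the gradients stay away from zero. For the hybrid method of Huang, Liu, Du, and Dong, with its own line search and $1-2\delta\ge10^{-8}$, we construct an attracting cycle at a constant multiple of the threshold.

## 1. Introduction

Let $g$ be the gradient of $f:R^n\to R$. We wish to solve

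$$g(x)=0\tag{1}$$

without evaluating $f$. Writing $g_k=g(x_k)$ and $y_{k-1}=g_k-g_{k-1}$, a conjugate gradient method takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_k=-g_k+\beta_kd_{k-1}.\tag{2}$$

The Dai-Yuan (DY) parameter [1] and the Hestenes-Stiefel (HS) parameter [2] are

$$\beta_k^{\rm DY}=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}},\qquad\beta_k^{\rm HS}=\frac{g_k^Ty_{k-1}}{d_{k-1}^Ty_{k-1}}.\tag{3}$$

Under the weak Wolfe line search, Dai and Yuan [3] proved global convergence for a family that contains every choice $0\le\beta_k\le\beta_k^{\rm DY}$, and in particular

$$\beta_k^{\rm DYHS+}=\max\{0,\min\{\beta_k^{\rm DY},\beta_k^{\rm HS}\}\}.\tag{4}$$

That line search compares function values, which limits the attainable accuracy. Hager and Zhang [4, 5] therefore introduced the approximate Wolfe conditions

$$\sigma g_k^Td_k\le g(x_k+\alpha_kd_k)^Td_k\le(2\delta-1)g_k^Td_k,\tag{5}$$

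where $0<\delta<1/2$ and $\delta<\sigma<1$. The right inequality is the sufficient decrease test with the change in $f$ estimated by the trapezoidal rule. Huang et al. [6] combined (4) and (5) with an initial steplength of Dong [7]. Their method, called MDYHS+1, performed very well with $\delta=0.1$ and $\sigma=0.9$, but they pointed out that (5) has no convergence theory and gave none for MDYHS+1.

Several counterexamples are related to this question. Powell [8] showed that the Polak-Ribière method can fail on nonconvex functions. The heavy-ball method, whose coefficients are fixed, can cycle on strongly convex functions [9], and Goujaud et al. [10] obtained such cycles on regular polygons by convex interpolation [11]. Recently, Liu et al. [12] made the DFP method fail on a strongly convex function by prescribing a spiral with a positive limiting radius and quadratic function values. Our examples also prescribe a polygon or a spiral and then interpolate. None of these works treats (5). Moreover, the DY method cannot cycle under (5), and the sharp constant requires an orbit on which the interpolation inequalities are almost tight.

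This paper determines how far a convergence theory for (5) can go. Put $\theta=1-2\delta$, and let $f$ be strongly convex with Lipschitz gradient and condition number $\kappa>1$.

(i) If $\kappa<\theta^{-2}$, every method with $0\le\beta_k\le\beta_k^{\rm DY}$ satisfies $\|g_k\|^2=O(k^{-p})$, where $p=(1-\kappa\theta^2)/(\kappa-1)$. The choice (4) converges linearly (Theorem 6).

(ii) For every $\kappa>\theta^{-2}$ and $n\ge4$, the DY method fails for some $f$ and some steplengths satisfying (5). Below the threshold, its worst-case exponent is at most $p/\theta$ (Theorem 10). This is the main result. For $\delta=0.1$, the threshold is $25/16$.

(iii) If $\theta\ge10^{-8}$ and $\kappa>\max\{400\theta^{-2},40000\}$, MDYHS+1 as specified in [6] cycles from an open set of starting points for some $C^\infty$ function of two variables (Theorem 11). If arbitrary steplengths satisfying (5) are allowed, (4) can cycle in three variables already for $\kappa=(4/3+o(1))\theta^{-2}$ as $\theta\to0$ (Theorem 12).

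Section 2 collects the interpolation tools. Section 3 states the methods and proves the positive results. Section 4 constructs the examples, and Section 5 concludes.

## 2. Preliminaries

We begin with the function class and two ways of building its members.

*Definition 1.* For $0<\mu<L$, let $\mathscr F(\mu,L)$ be the set of $\mu$-strongly convex functions on $R^n$ with $L$-Lipschitz gradient. Its condition number is $\kappa=L/\mu$.

For such a function with minimum $f^*$, we have $2\mu(f-f^*)\le\|g\|^2\le2L(f-f^*)$.

**Lemma 2.** *Let $(x_i,g_i,f_i)$ be finitely or countably many triples, and write $\Delta x=x_j-x_i$ and $\Delta g=g_j-g_i$. Some $f\in\mathscr F(\mu,L)$ satisfies $f(x_i)=f_i$ and $g(x_i)=g_i$ for all $i$ if and only if, for all ordered pairs,*

$$B(x_j,x_i):=f_j-f_i-g_i^T\Delta x\ge\frac{\|\Delta g\|^2+\mu L\|\Delta x\|^2-2\mu\Delta g^T\Delta x}{2(L-\mu)}.\tag{6}$$

*Equivalently, for all pairs,*

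$$\Big|f_j-f_i-\tfrac12(g_i+g_j)^T\Delta x\Big|\le\frac{(\Delta g-\mu\Delta x)^T(L\Delta x-\Delta g)}{2(L-\mu)}.\tag{7}$$

*Proof.* The finite case of (6) is [11, Theorem 4]. In the countable case, interpolate the first $N$ triples and apply the Arzelà-Ascoli theorem to the functions and their gradients as $N\to\infty$. Subtracting $\frac12\Delta g^T\Delta x$ from (6), in both orders, gives (7). □

**Lemma 3.** *Let $f\in\mathscr F(\mu,L)$ and $0<\varepsilon<\mu$. Let $z_1,\dots,z_m$ be distinct, and let $Q_i\in\mathscr F(\mu,L)$ be a quadratic with the same value and gradient as $f$ at $z_i$. Then some $C^\infty$ function in $\mathscr F(\mu-\varepsilon,L+\varepsilon)$ with Lipschitz Hessian equals $Q_i$ near $z_i$ for every $i$.*

*Proof.* Mollifying $f$ preserves the class, makes the third derivatives bounded, and changes the values and gradients at the $z_i$ arbitrarily little. Restore these data by adding small affine functions multiplied by fixed cutoffs. This gives a smooth $\tilde f\in\mathscr F(\mu-\varepsilon/2,L+\varepsilon/2)$.

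Take a smooth $\psi:R\to[0,1]$ equal to $1$ on $(-\infty,-2]$ and to $0$ on $[-1,\infty)$, and put $\psi_i(x)=\psi(N^{-1}\ln\|x-z_i\|)$. For $l=1,2$, the $l$th derivatives of $\psi_i$ are $O(N^{-1}\|x-z_i\|^{-l})$, while $Q_i-\tilde f$ and its gradient vanish at $z_i$. For large $N$ the supports are disjoint, and on the $i$th one the Hessian of $\tilde f+\sum\psi_i(Q_i-\tilde f)$ is

$$(1-\psi_i)\nabla^2\tilde f+\psi_i\nabla^2Q_i+O(1/N).$$

So a large $N$ gives the required function. □

## 3. Algorithm and Its Convergence

We now state the methods and analyze them below the threshold. Put $s_k=x_{k+1}-x_k$. For a descent direction $d_k$, the conditions (5) read

$$-\theta\le r_{k+1}\le\sigma,\qquad r_{k+1}:=\frac{g_{k+1}^Td_k}{g_k^Td_k}.\tag{8}$$

*Algorithm 4. Step 0.* Given $x_0$, put $d_0=-g_0$ and $k=0$.

*Step 1.* Stop if $g_k=0$. Otherwise take any $\alpha_k>0$ satisfying (5), and put $x_{k+1}=x_k+\alpha_kd_k$.

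*Step 2.* Take $\beta_{k+1}\in[0,\beta_{k+1}^{\rm DY}]$, form $d_{k+1}$ by (2), increase $k$, and return to Step 1.

The DY method uses $\beta_k^{\rm DY}$, and the hybrid method uses (4). MDYHS+1 is the hybrid method whose line search first tries

$$\rho_k=\frac{-g_k^Td_k}{|\mu_k|\,\|d_k\|^2},\qquad\mu_k=\frac{(g(x_k+\alpha_{k-1}d_k)-g_k)^Td_k}{\alpha_{k-1}\|d_k\|^2},\qquad\alpha_{-1}=1.\tag{9}$$

It accepts $\rho_k$ if (5) holds and otherwise starts a bracketing procedure. In [6], formula (9) has safeguards. They are inactive when $\rho_k>10^{-9}$, $|\mu_k|>10^{-9}$, and $-g_k^Td_k<10^9\|g_k\|^2$.

From now on we assume that the algorithm does not stop. The next lemma is a form of the recurrence in [1, 3].

**Lemma 5.** *Algorithm 4 gives $-g_k^Td_k\ge\|g_k\|^2/2$. Put $u_k=-d_k/(g_k^Td_k)$ and $w_k=\|u_k\|^2$. Then, for $k\ge1$ and some $a_k\in[0,1]$,*

$$u_k=a_k\Big(u_{k-1}+\frac{r_kg_k}{\|g_k\|^2}\Big)-\frac{g_k}{\|g_k\|^2},\tag{10}$$

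$$w_k\le w_{k-1}+\frac{1-r_k^2}{\|g_k\|^2}.\tag{11}$$

*For the DY method, $a_k=1$ and (11) is an equality.*

*Proof.* The descent bound is clear for $k=0$. If it holds for $k-1$, then $d_{k-1}^Ty_{k-1}=-(1-r_k)g_{k-1}^Td_{k-1}>0$. Writing $\beta_k=t\beta_k^{\rm DY}$ with $0\le t\le1$, we get

$$-g_k^Td_k=\|g_k\|^2\Big(1+\frac{tr_k}{1-r_k}\Big)\ge\frac{\|g_k\|^2}{2}.$$

Dividing $d_k$ by this quantity gives (10) with $a_k=t/(1-r_k+tr_k)\in[0,1]$. The vector in parentheses in (10) is orthogonal to $g_k$ and has squared norm $w_{k-1}-r_k^2/\|g_k\|^2$. This gives (11). □

In particular, $w_k$ increases strictly for the DY method, which therefore has no periodic orbit.

**Theorem 6.** *Let $f\in\mathscr F(\mu,L)$ with $\kappa<\theta^{-2}$, and put $p=(1-\kappa\theta^2)/(\kappa-1)$. Then Algorithm 4 satisfies $\|g_k\|^2=O(k^{-p})$. For the hybrid method, $f(x_k)\to f^*$ linearly.*

*Proof.* Put $F_k=f(x_k)-f^*$, $\gamma_k=w_k^{-1/2}$, and $r=r_{k+1}$. Along the step $s_k$, the derivative of $f$ with respect to arc length increases from $-\gamma_k$ to $-r\gamma_k$ at a rate between $\mu$ and $L$. Integrating its negative and positive parts separately gives

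$$F_{k+1}\le F_k-\frac{D_k}{w_k},\qquad D_k=\begin{cases}(1-r^2)/(2L),&r\ge0,\\1/(2L)-r^2/(2\mu),&r<0.\end{cases}\tag{12}$$

Let $E=(1/\mu-1/L)/2$ and $E_k=(1-r^2)/(2\mu)-D_k$. Then $E_k=(1-r^2)E$ if $r\ge0$, and $E_k=E$ otherwise. In both cases,

$$E_k\ge(1-\sigma^2)E,\qquad D_k\ge pE_k.$$

By (11), (12), and $\|g_{k+1}\|^2\ge2\mu F_{k+1}$,

$$F_{k+1}w_{k+1}\le F_{k+1}w_k+\frac{1-r^2}{2\mu}\le F_kw_k+E_k.$$

Thus $F_kw_k\le Y_k:=F_0w_0+\sum_{i<k}E_i$. Using (12) again,

$$F_{k+1}\le F_k\exp(-pE_k/Y_k)\le F_k(Y_k/Y_{k+1})^p.$$

Since $Y_k\ge(1-\sigma^2)Ek$, the first assertion follows.

For the hybrid method, $\beta_k\|d_{k-1}\|\le|\beta_k^{\rm HS}|\,\|d_{k-1}\|\le\kappa\|g_k\|$. Hence $\gamma_k\ge\|g_k\|/(2+2\kappa)$, and (12) reduces $F_k$ by a fixed factor. □

With more smoothness, the DY method needs no restriction on $\kappa$. Theorem 11 will show that the hybrid method loses this property.

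**Theorem 7.** *If $f\in\mathscr F(\mu,L)$ has a uniformly continuous Hessian, the DY method satisfies $g_k\to0$.*

*Proof.* By (8), $(1-\sigma)\gamma_k/L\le\|s_k\|\le2\gamma_k/\mu$. Since $\gamma_k$ decreases, convexity gives $F_{k+1}-F_k\le g_{k+1}^Ts_k\le2\gamma_0^2/\mu$. Thus $\|g_k\|^2=O(k)$, and equality in (11) forces $w_k\to\infty$. It follows that $s_k\to0$ and, for some $c>0$ and all large $k$,

$$F_{k+1}-F_k=-\tfrac12(1+r_{k+1})\gamma_k\|s_k\|+o(\|s_k\|^2)\le-c/w_k.$$

So $F_k$ converges and $\sum1/w_k<\infty$. A positive limit of $F_k$ would give $w_k=O(k)$ by (11), a contradiction. □

## 4. Lower Bounds and Counterexamples

This section shows that the threshold in Theorem 6 is exact for the DY method and has the right order for the hybrid method.

*4.1. A Spiral for the Dai-Yuan Method.* We prescribe the iterates and recover the gradients from (10). These gradients will differ from those of a nearly spherical quadratic mainly by a multiple of the step, which makes the trapezoidal rule overestimate the decrease. The difficulty is to verify (7) for points on different turns of the spiral. Early turns are separated by their radii. Late turns are separated by using two incommensurable frequencies.

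Fix $\bar r\in(-\theta,0)$ and $\bar\chi\in(0,1]$, and put $\nu=(1+\bar r)/(1-\bar r)\in(0,1)$. Let $M(h)$ be the positive root of

$$M^2-(1+\bar r)M\cos h+\bar r=0.\tag{13}$$

The function $\Lambda(h)=-\ln M(h)$ is even, analytic, and positive on $(0,\pi]$. Moreover, $\Lambda(h)=\nu h^2/2+O(h^4)$ and $M(\pi)=-\bar r$.

Identify $R^4$ with $\mathbb C^2$, keeping the real inner product. Take small numbers $\varepsilon,h_*>0$ and a quadratic irrational $\omega\in(1,3/2)$, and put $\Omega={\rm diag}(1,\omega)$. Starting from $h_0=\pi$ and $x_0=(1,1)$, define

$$\begin{aligned}\chi_k&=\min\{\bar\chi,\max\{\varepsilon,1-(h_k/h_*)^{1/2}\}\},&h_{k+1}^{-2}&=h_k^{-2}+\nu\chi_k,\\\ell_k&=(1-\chi_k)\Lambda(h_k),&x_{k+1}&=\exp(-\ell_k+\mathrm ih_k\Omega)\,x_k.\end{aligned}\tag{14}$$

Then $h_k$ decreases to zero, $\|x_k\|$ decreases strictly, and the two components of $x_k$ have equal modulus.

Until the end of Lemma 9, $C$ and the constants in $O(\cdot)$ depend only on $\bar r$. Put $t_{ij}=\sum_{i\le k<j}h_k$. From (14),

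$$h_j^{-1}\le h_i^{-1}+t_{ij}/2,\qquad C^{-1}h_k\|x_k\|\le\|s_k\|\le Ch_k\|x_k\|.\tag{15}$$

Define $g_0=-s_0/(1-\bar r)$. For $k\ge1$, put $b_k=\|s_k\|^2/\|s_{k-1}\|^2$, $c_k=\|s_k-s_{k-1}\|^2/\|s_{k-1}\|^2$, and

$$g_k=\frac{(1+\nu)(b_ks_{k-1}-s_k)}{1-b_k+c_k},\qquad r_k=\frac{1-b_k-c_k}{1-b_k+c_k}.\tag{16}$$

Finally, let

$$m=\frac{1+\omega^4}{1+\omega^2},\qquad A=\frac{1+\nu}{m+\nu}\,\Omega^2,\qquad e_k=g_k-Ax_k.$$

**Lemma 8.** *Let $0<\eta<1/6$. There is a positive $\eta'\le\min\{\eta,\bar\chi\}$ such that, whenever $\varepsilon,\ \omega-1,\ h_*\le\eta'$, the denominators in (16) are positive and*

$$\|A-I\|\le\eta,\qquad|r_k-\bar r|\le\eta\ \ (k\ge1),\qquad\big\|e_k+\tfrac12\nu\chi_ks_k\big\|\le\eta\|s_k\|\ \ (k\ge0).\tag{17}$$

*Proof.* The first inequality is clear, since $m\to1$ and $A\to I$ as $\omega\to1$.

*Case 1* ($h=h_k$ is small). Write $\chi=\chi_k$ and $\lambda=(1-\chi)\nu/2$. Since $\chi_k$ is a $\frac12$-Lipschitz function of $\ln h_k$,

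$$\chi_{k-1}=\chi+O(h^2),\qquad h_{k-1}=h+\tfrac12\nu\chi h^3+O(h^5).$$

Both $\ell_{k-1}$ and $\ell_k$ equal $\lambda h^2+O(h^4)$. Expanding the exponential in (14) gives

$$\begin{aligned}s_k&=\big[\mathrm i\Omega h-(\lambda+\tfrac12\Omega^2)h^2-\mathrm i(\lambda\Omega+\tfrac16\Omega^3)h^3+O(h^4)\big]x_k,\\s_{k-1}&=\big[\mathrm i\Omega h-(\lambda-\tfrac12\Omega^2)h^2+\mathrm i(\lambda\Omega+\tfrac12\nu\chi\Omega-\tfrac16\Omega^3)h^3+O(h^4)\big]x_k.\end{aligned}$$

Hence

$$s_{k-1}-s_k=\big[\Omega^2h^2+\mathrm i\nu(1-\chi/2)\Omega h^3+O(h^4)\big]x_k,\qquad c_k=mh^2+O(h^4).$$

For $b_k$ we use the exact formula

$$\|s_k\|^2=\|x_k\|\,\|x_{k+1}\|\,(2\cosh\ell_k-\cos h_k-\cos\omega h_k).$$

The last factor is $h_k^2N(h_k^2,\chi_k)$, where $N$ is smooth and $N(0,\chi)=(1+\omega^2)/2$ does not depend on $\chi$. Thus $N$ changes by $O(h^4)$ from $k-1$ to $k$, and

$$b_k=e^{-\ell_k-\ell_{k-1}}(1-\nu\chi_{k-1}h^2)(1+O(h^4))=1-\nu h^2+O(h^4).$$

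The denominator in (16) is therefore $(m+\nu)h^2+O(h^4)$, and

$$b_ks_{k-1}-s_k=\big[\Omega^2h^2-\tfrac{\mathrm i}2\nu\chi\Omega h^3+O(h^4)\big]x_k.$$

Consequently,

$$e_k=-\frac{1+\nu}{m+\nu}\,\frac{\nu\chi}2\,s_k+O(h\|s_k\|),\qquad r_k=\frac{\nu-m}{\nu+m}+O(h^2).$$

Since $\bar r=(\nu-1)/(\nu+1)$, there is $\bar h>0$, depending only on $\eta$ and $\bar r$, such that the assertions hold for $h_k\le\bar h$ and $\omega$ close to $1$.

*Case 2* ($h_k>\bar h$). Take $h_*\le\bar h$, so that $\chi_j=\varepsilon$ for $j\le k$. For $k\ge1$, the numbers $b_k,c_k$ and the diagonal matrices taking $x_k$ to $s_{k-1}$ and $s_k$ are continuous functions of $(h_k,\varepsilon,\omega)$. By compactness of $[\bar h,\pi]$, it suffices to examine $\varepsilon=0$, $\omega=1$.

Put $\zeta=M(h_k)e^{\mathrm ih_k}$. Then $s_k=(\zeta-1)x_k=\zeta s_{k-1}$, so

$$b_k=|\zeta|^2,\qquad c_k=|\zeta-1|^2>0,\qquad b_ks_{k-1}-s_k=c_kx_k.$$

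Equation (13) says that $1-b_k=\nu c_k$. Thus the denominator is positive, $g_k=x_k$, and $r_k=\bar r$. For $k=0$ we have $\zeta=\bar r$, and again $g_0=x_0$. □

**Lemma 9.** *Fix $\eta,\varepsilon,\omega$ as in Lemma 8. If $h_*$ is small enough, then for all $i<j$,*

$$\|e_j-e_i\|\le C\eta\|x_j-x_i\|,\qquad\|e_i+e_j\|\le(\nu\bar\chi+C\eta)\|x_j-x_i\|.\tag{18}$$

*Proof.* Write $h=h_i$, $t=t_{ij}$, and $\Delta x=x_j-x_i$. By (15) and (17),

$$\|e_k\|\le C(\chi_k+\eta)h_k\|x_k\|.\tag{19}$$

The arguments of the components of $x_i$ and $x_j$ differ by $t$ and $\omega t$. Hence

$$\|\Delta x\|\ge C^{-1}\|x_i\|\max\{{\rm dist}(t,2\pi\mathbb Z),\ {\rm dist}(\omega t,2\pi\mathbb Z)\}.\tag{20}$$

*Case 1* ($h\ge h_*/\eta$). For each $k\ge i$, either $\chi_k=\varepsilon\le\eta$ or $h_k<h_*\le\eta h$. So (19) gives $\|e_i\|,\|e_j\|\le C\eta h\|x_i\|$, and it suffices to prove $\|\Delta x\|\ge C^{-1}h\|x_i\|$.

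If $t\le\pi$, this follows from (20), because $t\ge h$. If $t>\pi$, consider the indices $k\ge i$ with $t_{ik}\le\pi$. They are smaller than $j$, and their $h_k$ sum to more than $\pi$. By (15), they satisfy $h_k\ge h/6\ge h_*$. Thus $\chi_k=\varepsilon$ and $\ell_k\ge C^{-1}hh_k$. Summing gives $\|x_i\|-\|x_j\|\ge C^{-1}h\|x_i\|$.

*Case 2* ($h<h_*/\eta$). Here $o(1)$ refers to $h_*\to0$ with $\eta,\varepsilon,\omega$ fixed, and is uniform in the indices. By (15), $h_k=(1+o(1))h$ whenever $k\ge i$ and $t_{ik}\le h^{-3/4}$.

First suppose $t\le h^{1/2}$. For $i\le k\le j$ we then have $x_k=x_i+o(1)\|x_i\|$, $\chi_k=\chi_i+o(1)$, and $s_k=s_i+o(1)\|s_i\|$. Therefore $\|\Delta x\|\ge(1-o(1))\|s_i\|$. By (17), both $e_i$ and $e_j$ lie within $(\eta+o(1))\|s_i\|$ of $-\frac12\nu\chi_is_i$. This proves (18).

Next suppose $h^{1/2}<t\le h^{-3/4}$. By Liouville's inequality, $l\,{\rm dist}(l\omega,\mathbb Z)$ has a positive lower bound over the integers $l\ge1$. For $t>\pi$, apply this to an integer $l$ nearest to $t/(2\pi)$. It follows that, for all $t>0$, the maximum in (20) is at least $c_\omega\min\{t,1/t\}$ with $c_\omega>0$. Hence $\|\Delta x\|\ge C^{-1}c_\omega h^{3/4}\|x_i\|$.

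Finally suppose $t>h^{-3/4}$. For the indices $k\ge i$ with $t_{ik}\le h^{-3/4}$,

$$1-\chi_k\ge\min\{1/2,(h_k/h_*)^{1/2}\}\ge h_k^{1/2},$$

and so $\ell_k\ge C^{-1}h^{3/2}h_k$. Summing gives $\|x_i\|-\|x_j\|\ge C^{-1}h^{3/4}\|x_i\|$.

In the last two situations, (19) gives $\|e_i\|,\|e_j\|\le Ch\|x_i\|=o(1)\|\Delta x\|$, which implies (18). □

**Theorem 10.** *Let $n\ge4$ and $\kappa>1$. In each of the following cases there are $f\in\mathscr F(\kappa^{-1/2},\kappa^{1/2})$, a starting point, and steplengths satisfying (5) for which the DY method has bounded iterates, strictly decreasing function values, and the stated property.*

*(a) If $\kappa>\theta^{-2}$, then $\inf_k\|g_k\|>0$.*

*(b) If $\kappa\le\theta^{-2}$ and $q$ is any given number with*

$$q>q_0:=\frac{2(1-\theta\sqrt\kappa)}{(1+\theta)(\sqrt\kappa-1)},$$

*then $\inf_{k\ge1}k^q\|g_k\|^2>0$.*

*Proof.* Put $\nu_\kappa=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. Take $\bar\chi=1$ in (a) and $\bar\chi=1/(1+q)$ in (b). As $\bar r\downarrow-\theta$, the number $\nu$ tends to $(1-\theta)/(1+\theta)$. This limit is less than $\nu_\kappa$ in (a) and equals $(1+q_0)\nu_\kappa$ in (b). We can therefore fix $\bar r$ with

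$$\nu\bar\chi<\nu_\kappa.\tag{21}$$

Choose $\eta$ small, then $\varepsilon$ and $\omega$ by Lemma 8, and then $h_*$ by Lemma 9.

Assign the values $f_k=\frac12x_k^TAx_k$. They are proportional to $\|x_k\|^2$, so they decrease strictly. The trapezoidal rule is exact for a quadratic. Hence, by (18), the left side of (7) is

$$\tfrac12|(e_i+e_j)^T\Delta x|\le\tfrac12(\nu\bar\chi+C\eta)\|\Delta x\|^2.$$

By (17) and (18), $\|\Delta g-\Delta x\|\le C\eta\|\Delta x\|$. For $L=1/\mu=\sqrt\kappa$, we have $(1-\mu)(L-1)/(L-\mu)=\nu_\kappa$. So the right side of (7) is at least $\frac12(\nu_\kappa-C'\eta)\|\Delta x\|^2$, where $C'$ depends only on $\bar r$ and $\kappa$. By (21), inequality (7) holds for all pairs when $\eta$ is small, and Lemma 2 supplies $f$.

We next check that the sequence is generated by the DY method. Put $u_k=(1-\bar r)s_k/\|s_k\|^2$. Then $u_0=-g_0/\|g_0\|^2$. Using $1+\nu=2/(1-\bar r)$ and $2s_{k-1}^Ts_k=(1+b_k-c_k)\|s_{k-1}\|^2$ in (16), we find

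$$g_k^Tu_k=-1,\qquad g_k^Tu_{k-1}=-r_k.$$

Also, $u_k-u_{k-1}$ is parallel to $g_k$. Hence $u_k=u_{k-1}-(1-r_k)g_k/\|g_k\|^2$, which is (10) with $a_k=1$. By induction, $s_k$ is a positive multiple of the DY direction, and $r_k$ is the ratio in (8). For small $\eta$, (17) gives $-\theta<r_k<0$, so every step satisfies (5).

All the $g_k$ are nonzero, and (19) gives $\|g_k\|\ge\|x_k\|/2$ for large $k$. In (a), $h_k^2\le1/(\nu\varepsilon k)$ and $1-\chi_k\le(h_k/h_*)^{1/2}$. Thus $\ell_k=O(k^{-5/4})$, and $\|x_k\|$ has a positive limit. In (b), $\chi_k=\bar\chi$ for large $k$. Thus $h_k^{-2}=\nu\bar\chi k+O(1)$ and $\ell_k=q/(2k)+O(k^{-2})$, so $k^q\|x_k\|^2$ has a positive limit.

For $n>4$, add half the squared norm of the remaining variables and start them at zero. □

A direct calculation gives $p\le q_0\le p/\theta$ for $\kappa\le\theta^{-2}$. Thus the worst-case exponent of the DY method vanishes linearly at the threshold, and for $\delta=0.1$ the two bounds differ by a factor of at most $5/4$. Since the function values decrease, adding the test $f(x_{k+1})\le f(x_k)+\epsilon_k$ of [4, 5], with any $\epsilon_k\ge0$, does not exclude these examples.

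*4.2. Cycles for the Hybrid Method.* We first treat MDYHS+1, which leaves no freedom in the steplengths. In two iterations the method will minimize a local quadratic exactly. At that minimizer, however, $f$ agrees with a rotated copy of the quadratic.

**Theorem 11.** *Let $\theta\ge10^{-8}$ and $\kappa>\max\{400\theta^{-2},40000\}$. There are a $C^\infty$ strongly convex function on $R^2$, with Lipschitz Hessian and condition number at most $\kappa$, and an open set of starting points from which MDYHS+1 enters a nonstationary cycle of period six after two iterations. Every first trial $\rho_k$ is accepted. The gradients remain bounded away from zero even if each gradient evaluation has an arbitrary error below a fixed positive tolerance.*

*Proof.* Choose $\eta>\max\{10/\sqrt\kappa,10^{-9}\}$ with $\eta<\theta/2$ and $\eta\le1/20$. Let $\mathcal R$ be the counterclockwise rotation through $2\pi/3$, and put

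$$G=\frac{\sqrt3}{1-4\eta},\qquad d=(G^2,G),\qquad H=\frac1\eta\begin{pmatrix}1&-G\\-G&G^2+\eta\end{pmatrix}.$$

Note that $3\le G^2\le75/16$ and $G^2-\sqrt3G=4\eta G^2$. Since $\det H=1/\eta$ and ${\rm tr}\,H<10/\eta$, the eigenvalues of $H$ lie between $\mu=\eta/10$ and $L=10/\eta$.

Define the point $a$ by $\mathcal Ra-a=d+(\eta,0)$. Let $Q$ be the quadratic with Hessian $H$, $Q(a)=0$, and $\nabla Q(a)=(-1,0)$. Its minimizer is $\mathcal Ra$. We use the following data.

| Point | $Q$ | $\nabla Q$ |
|---|---|---|
| $a$ | $0$ | $(-1,0)$ |
| $b=a+(\eta,0)$ | $-\eta/2$ | $(0,-G)$ |
| $c=b+\eta d$ | $-\eta/2-\eta(1-\eta/2)G^2$ | $(0,-(1-\eta)G)$ |
| $z=a+(1,0)$ | $1/(2\eta)-1$ | $(1-\eta,-G)/\eta$ |

Form two more groups of data by applying $\mathcal R$ and $\mathcal R^{-1}$ to the points and gradients, keeping the values. Call $z$ and its images *outer* points, and the others *inner* points.

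Within a group, (6) holds because the data come from a quadratic in $\mathscr F(\mu,L)$. By symmetry, it remains to take $x\in\{a,b,c,z\}$ and a point $y=a+(X,Y)$ of another group, with value $f_y$. The image of $a+(\xi_1,\xi_2)$ has

$$\begin{aligned}&X=G^2+\eta-\tfrac12(\xi_1+\sqrt3\xi_2),&&Y=G+\tfrac12(\sqrt3\xi_1-\xi_2)&&\text{under }\mathcal R,\\&X=2\eta G^2+\tfrac12(\eta-\xi_1+\sqrt3\xi_2),&&Y=\tfrac12\big(\sqrt3(G^2+\eta-\xi_1)+G-\xi_2\big)&&\text{under }\mathcal R^{-1}.\end{aligned}$$

Substituting the four offsets shows that always $Y\ge G$, $X\ge-1/2$, and $GY-X\ge-\eta$. For inner $y$, we also have $X\ge2\eta(1-\eta)G^2$ and $f_y\ge-\eta(G^2+1/2)$. For outer $y$, we have $GY-X\ge1$. Furthermore,

$$\begin{aligned}&B(y,a)=f_y+X,\qquad\min\{B(y,b),B(y,c)\}\ge f_y+(1-\eta)GY,\\&B(y,z)=f_y+X+(\tfrac12+GY-X)/\eta.\end{aligned}$$

Put $S=\|\Delta g\|^2+\|\Delta x\|^2$. Using $\|\mathcal Ra-a\|\le5.21$, $\|c-a\|\le0.31$, and $\|\nabla Q(z)\|\le2.39/\eta$, we obtain these bounds.

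| Pair | $B(y,x)\ge$ | $S\le$ |
|---|---|---|
| $x=a$, $y$ inner | $2.2\eta$ | $41$ |
| $x\in\{b,c\}$, $y$ inner | $2.6$ | $72$ |
| one inner, one outer | $0.425/\eta$ | $6.4/\eta^2$ |
| both outer | $1.9/\eta$ | $18/\eta^2$ |

In each row, $B(y,x)\ge\eta S/19$. Also, $\Delta g^T\Delta x=B(y,x)+B(x,y)>0$, $\mu L=1$, and $2(L-\mu)>19/\eta$. Hence (6) holds. Since $L/\mu<\kappa$, Lemmas 2 and 3 give a function $f$ with the stated regularity that equals $Q$ near $a,b,c,z$ and equals the rotated quadratics near their images.

Start at $x_0=a$, so that $d_0=(1,0)$. Formula (9) evaluates the gradient at $z$ and gives $\rho_0=\eta$. This trial has $r_1=0$ and is accepted, so $x_1=b$. Then $\beta_1^{\rm DY}=\beta_1^{\rm HS}=G^2$ and $d_1=d$. Formula (9) now evaluates the gradient at $c$ and gives $\rho_1=1$. The trial point is $\mathcal Ra$, where

$$g_2=(\tfrac12,-\tfrac{\sqrt3}2),\qquad r_2=-2\eta>-\theta,\qquad g_2^Ty_1=1-\tfrac{\sqrt3}2G<0.$$

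This trial is accepted too, and $\beta_2=0$. As $\alpha_1=1=\alpha_{-1}$, the process repeats in rotated coordinates. The safeguards are inactive, since $\rho_k\in\{\eta,1\}$, $\mu_k\in\{1/\eta,1/(1+G^2)\}$, and $-g_k^Td_k=\|g_k\|^2$.

Now let $(x_0,\alpha_{-1})$ range over a small compact neighborhood $U\times J$ of $(a,1)$. The acceptance tests and the sign of $g_2^Ty_1$ are strict, so they persist. Every gradient used to compute the first two steps is a gradient of $Q$. Thus (9) gives exact line searches for $Q$, and two linear conjugate gradient steps reach its minimizer $\mathcal Ra$. The value $\alpha_1$ does not depend on $\alpha_{-1}$ and tends to $1$ as $x_0\to a$.

After shrinking $U$, two iterations therefore map $\mathcal R^jU\times J$ into $\{\mathcal R^{j+1}a\}\times{\rm int}\,J$ for each $j$, and end with $\beta=0$. By continuity and compactness, under sufficiently small gradient errors they still map it into $\mathcal R^{j+1}U\times J$ and end with $\beta=0$. This proves the remaining assertions. □

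The assumption $\theta\ge10^{-8}$ only keeps the safeguards inactive; for (9) without safeguards it is unnecessary. If the steplengths may be chosen freely, the constant can be brought close to that of Theorem 6.

**Theorem 12.** *Let $K>4/3$. For all sufficiently small $\theta$, there are a function in some $\mathscr F(\mu,L)$ on $R^3$ with $\kappa=K\theta^{-2}$, a starting point, and steplengths satisfying (5) for which the hybrid method enters a nonstationary cycle of period six.*

*Proof.* Put $\tau=1/(2+\theta)$, $\beta=(1+\theta)/2$, and $\gamma=(1+\tau)/2$. Choose unit vectors with $s_0^Ts_1=s_1^Ts_2=-s_0^Ts_2=\tau$. They exist because their Gram matrix has the positive eigenvalues $1+\tau$, $1+\tau$, and $1-2\tau$. Extend them by $s_{k+3}=-s_k$, and define the six-periodic data

$$x_0=0,\qquad x_{k+1}=x_k+s_k,\qquad g_k=\beta s_{k-1}-s_k,\qquad f_k=0.$$

Direct calculation gives

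$$g_k^Ts_k=g_{k-1}^Ts_k=-\gamma,\qquad g_{k+1}^Ts_k=\theta\gamma,\qquad g_k^Tg_{k-1}=\tau(1-\beta^2)>0.$$

With $d_k=s_k$, we thus have $r_k=-\theta$ and $y_{k-1}^Td_k=0$. Hence $\beta=\beta_k^{\rm HS}<\beta_k^{\rm DY}$, and the data form a cycle of the hybrid method.

To enter the cycle, add the starting point $\hat x=-3s_{-1}$, with gradient $\hat g=-(\gamma/\beta)s_{-1}$ and value $2$. The steepest descent step from $\hat x$ to $x_0$ has ratio $-\theta\beta$, so it is admissible. Since $g_0^T\hat g<0$, formula (4) selects the DY value. As $\|g_0\|^2=\gamma(1+\theta\beta)$, the next direction is $-g_0+\beta s_{-1}=s_0$.

It remains to check (6) for $\mu=3\theta/4$ and $L=3K/(4\theta)$. Every right side is $O(\theta)$. As $\theta\to0$, the cycle tends to a regular hexagon with unit sides, and $g_k$ tends to the outer normal of length $\sqrt3/2$ to the side $[x_{k-1},x_k]$. Thus $B(x_j,x_k)$ has a positive limit for all distinct vertices with $x_j\ne x_{k-1}$. In the limit we also have

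$$\max_kg_k^T(\hat x-x_k)=\tfrac32<2<\tfrac94=\min_k\hat g^T(\hat x-x_k),$$

so $B(\hat x,x_k)$ and $B(x_k,\hat x)$ have positive limits.

For the remaining pairs, $B(x_{k-1},x_k)=\theta\gamma=(3/4+o(1))\theta$. Since $\|y_{k-1}\|^2\to3/4$, the right side of (6) is $(3/8+1/(2K)+o(1))\theta$. This is smaller because $K>4/3$. Lemma 2 completes the proof. □

## 5. Conclusions

For steplengths constrained only by the approximate Wolfe conditions, $(1-2\delta)^{-2}$ is the exact condition number threshold of the DY method in four or more variables. Below it the worst-case rate is polynomial. Above it the method can fail although every step decreases $f$.

For the hybrid method, the threshold is within a factor $4/3+o(1)$ of the same number as $\delta\to1/2$. The implementation MDYHS+1, with the parameters used in [6], is not globally convergent even on $C^\infty$ strongly convex functions, and its failure survives small gradient errors.

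We have not determined whether the DY method always converges at the threshold itself, its exact exponent below the threshold, or the exact threshold of the hybrid method.
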